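# Pure Linear Stackelberg Equilibria in Vector Gaussian Signaling Games: A Two-Stage Test and Three-Stage Universality

Claude

*Autonomous unpublished manuscript*

*Abstract*— We study the dynamic Gaussian signaling game of Sayin, Akyol, and Başar, with stationary $p$-dimensional state and bias processes, nondegenerate process noise, and messages of dimension at least $p$. We ask when the sender can attain the Stackelberg cost with a pure linear strategy, that is, one that may use memory but adds no noise. For two stages, we give an exact test. For every fixed horizon of three or more stages, with $p$ allowed to grow, we prove that the question is complete for the existential theory of the reals. Furthermore, the set of first-stage strategies used in pure equilibria, up to relabeling of messages, can be homeomorphic to any compact real algebraic set. At these horizons it is also NP-hard to approximate the cost of the best pure linear strategy, with or without memory, within an additive error of order $p^{-6}$. In contrast, the best strategy with noise is given by a semidefinite program.

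## I. INTRODUCTION

In a signaling game with commitment, a *sender* announces how his messages will depend on his observations, and a *receiver* with a different objective acts on those messages. For static Gaussian information and quadratic costs, the sender does best by disclosing a linear function of what he observes, with no added noise [1], [2]. Sayin, Akyol, and Başar [3] asked whether this remains true when the state and the sender's bias evolve in time. They formulated the game for vector processes, and proposed a simple criterion for scalar ones: a pure linear equilibrium exists exactly when the two autoregressive coefficients agree.

The closest subsequent works are [4] and [5]. Reference [4] bounds the sender's cost from below by a semidefinite program (SDP), and asserts that noiseless memoryless linear strategies always attain the bound. Reference [5] shows that every feasible point of this SDP is attained by a linear-plus-noise strategy. We use the SDP and the latter result. We use neither of the two conflicting statements on purity, and comment on them in Remarks 1 and 2.

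This paper determines how far a structural description of pure equilibria can be carried in the vector model. With two stages, one matrix equation decides existence, and the pure first-stage strategies, if there are any, form a disjoint union of Grassmannians. With three or more stages, they can reproduce any compact real algebraic set. Deciding existence is then $\exists\mathbb R$-complete, i.e., polynomial-time equivalent to deciding whether a system of polynomial equations has a real solution. In particular, no efficiently checkable criterion exists unless P = NP. Approximating the best pure linear strategy is NP-hard as well, also when it is required to be memoryless. All of our games keep the costs, the stationarity, and the independence of state and bias assumed in [3].

The construction exploits the trade-off, emphasized in [3], between using information now and saving it for later. We make the sender indifferent among many first-stage disclosures, provided that they leave the right uncertainty for the next two stages. This proviso amounts to a commutation relation and a matrix inequality. Purity adds a quadratic equation, and together the three conditions encode polynomial systems.

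A gap between hard pure signaling and tractable mixed signaling is known for auctions with finitely many states [6]–[8]. Our universality statement is in the spirit of Datta's theorem on Nash equilibria of finite games [9]. Neither line of work treats Gaussian sources or linear strategies.

Section II sets up the game. Section III treats one and two stages, Section IV proves the main results for longer horizons, and Section V concludes.

## II. PRELIMINARIES

The state $x_k\in\mathbb R^p$ and the bias $\theta_k\in\mathbb R^p$ form a stationary zero-mean Gaussian process $\xi_k=[x_k;\theta_k]$ with
$$\xi_{k+1}=A\xi_k+w_k,\qquad A=\operatorname{diag}(A_x,A_\theta),\qquad \operatorname{cov}\xi_k=\Sigma=\operatorname{diag}(\Sigma_x,\Sigma_\theta)\succ0. \tag{1}$$
The white noise $w_k$ is independent of the past, and has covariance $Q=\Sigma-A\Sigma A'\succ0$. A *game* is such a pair $(A,\Sigma)$. In complexity statements its entries are rational.

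The sender commits to a linear policy
$$y_k=\sum_{j\le k}\left(B_{k,j}x_j+C_{k,j}\theta_j+D_{k,j}z_j\right)\in\mathbb R^r,\qquad k=1,\dots,n, \tag{2}$$
where $r\ge p$ and the $z_j\in\mathbb R^p$ are standard normal, independent of each other and of the process. The policy is *pure* if all $D_{k,j}=0$, and *memoryless* if only the terms $j=k$ occur. The receiver responds with $u_k=\mathbb E\{x_k\mid y_1,\dots,y_k\}$. An *equilibrium* is a policy minimizing $J=\sum_k\mathbb E\|x_k+\theta_k-u_k\|^2$, and $J^*$ denotes the minimum.

Let $S_k$ be the covariance of $\mathbb E\{\xi_k\mid y_1,\dots,y_k\}$. Orthogonality of estimation errors gives, as in [4],
$$J=n\operatorname{tr}\Sigma-\sum_{k=1}^n\operatorname{tr}VS_k,\qquad V=\begin{bmatrix}I&I\\I&0\end{bmatrix}, \tag{3}$$
$$AS_{k-1}A'\preceq S_k\preceq\Sigma,\qquad S_0=0. \tag{4}$$
A sequence satisfying (4) is *feasible*. Its *excess* is the amount by which (3) exceeds its minimum over (4), and the sequence is *optimal* if its excess is zero.

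We call $M_k,N_k\succeq0$ *multipliers* if $V=M_k-N_k+A'N_{k+1}A$ for all $k$, with $N_{n+1}=0$. In that case
$$\sum_k\operatorname{tr}(M_k\Sigma-VS_k)=\sum_k\left[\operatorname{tr}M_k(\Sigma-S_k)+\operatorname{tr}N_k(S_k-AS_{k-1}A')\right]. \tag{5}$$
The terms on the right are nonnegative on feasible sequences. If they all vanish for one feasible sequence, then (5) equals the excess of every feasible sequence, and we call the multipliers *optimal*. Optimal multipliers exist by SDP duality, because $S_k=\Sigma/2$ is strictly feasible. Identity (5) also holds with stage-dependent $A,\Sigma,V$.

For $0\preceq S\preceq\Sigma$, put $\bar S=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $\iota(S)=\operatorname{tr}(\bar S-\bar S^2)\ge0$. We call $S$ *pure* if $\iota(S)=0$, that is, if $\bar S$ is a projection. All projections in this paper are orthogonal.

A noiseless message $y_1=B\xi_1$ yields a pure $S_1$, which determines and is determined by the row space of $B$. Hence
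$$\mathcal S_n=\{S_1:\ S_1\text{ is generated by a pure equilibrium of the }n\text{-stage game}\}$$
is the set of first-stage strategies of pure equilibria, up to invertible linear relabeling of the message. The first assertion of the next lemma is essentially [5, Proposition 1].

**Lemma 1.** *Every optimal sequence is generated by a memoryless policy. It is generated by a pure policy if and only if $S_1$ is pure.*

*Proof.* Take optimal multipliers. Since $N_k\succeq-V$ and $V$ has $p$ negative eigenvalues, $\operatorname{rank}N_k\ge p$. By (5), $S_k-AS_{k-1}A'=F_kF_k'$ for some $F_k\in\mathbb R^{2p\times p}$. Put $P_k=\Sigma-AS_{k-1}A'\succ0$. As $F_kF_k'\preceq P_k$, we may send
$$y_k=F_k'P_k^{-1}\xi_k+(I-F_k'P_k^{-1}F_k)^{1/2}z_k. \tag{6}$$
Inductively, the innovation of $y_k$ has covariance $I$ and cross-covariance $F_k$ with $\xi_k$. Thus (6) generates the sequence.

A pure policy has a pure $S_1$. Conversely, if $S_1$ is pure, then $F_1'\Sigma^{-1}F_1$ is a projection, and dropping the noise from $y_1$ leaves $S_1$ unchanged.

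Suppose that the policy has been made pure before stage $k\ge2$. The matrix $E=\Sigma-S_{k-1}=P_{k-1}-F_{k-1}F_{k-1}'$ has rank at least $p$. The residual $\xi_{k-1}-\mathbb E\{\xi_{k-1}\mid\xi_k,y_1,\dots,y_{k-1}\}$ is linear in $\xi_1,\dots,\xi_k$ and independent of the conditioning variables. Its covariance
$$E^{1/2}(I+E^{1/2}A'Q^{-1}AE^{1/2})^{-1}E^{1/2}$$
has rank at least $p$. A linear function of this residual can therefore replace $z_k$ in (6). $\square$

## III. TWO-STAGE STACKELBERG EQUILIBRIUM

We first recall the static solution [1], in a quantitative form. Let $E_\pm$ project onto the positive and negative eigenspaces of $\Sigma^{1/2}V\Sigma^{1/2}$, and let $\mu>0$ be the least modulus of its eigenvalues. For $n=1$,
$$\text{excess}\ \ge\ \mu\left[\operatorname{tr}E_+(I-\bar S_1)+\operatorname{tr}E_-\bar S_1\right]\ \ge\ \mu\,\iota(S_1), \tag{7}$$
and the unique optimum is $\bar S_1=E_+$. For two stages, any single solution of the SDP and its dual settles the question of purity.

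**Theorem 1.** *Let $n=2$, and take any optimal sequence and any optimal multipliers. A pure equilibrium exists if and only if*
$$(S_1-S_1\Sigma^{-1}S_1)A'M_2=0. \tag{8}$$
*In that case, $\mathcal S_2$ is affinely isomorphic to the set of all projections of $\mathbb R^c$, for some $c\ge0$.*

*Proof.* Change coordinates so that $\Sigma=I$. The matrix $V$ remains invertible. Let $\mathcal U$ be the sum of the ranges of $M_1$, $N_1$, and $A'M_2$. We claim that a matrix $0\preceq S\preceq I$ begins an optimal sequence exactly when $S=S_1$ on $\mathcal U$.

If $S$ begins an optimal sequence, then (5) gives
$$M_1(I-S)=0,\qquad N_1S=0,\qquad M_2(I-ASA')N_2=0. \tag{9}$$
The same equations hold for $S_1$, so $\Delta=S-S_1$ satisfies $\Delta M_1=\Delta N_1=0$ and $M_2A\Delta A'N_2=0$. Therefore $M_2A\Delta V=M_2A\Delta A'N_2A=0$, and $\Delta A'M_2=0$.

Conversely, agreement on $\mathcal U$ implies (9). With $P=I-ASA'\succ0$, the second term $ASA'+PM_2(M_2PM_2)^\dagger M_2P$ is feasible and makes (5) vanish. This proves the claim.

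If a projection agrees with $S_1$ on $\mathcal U$, then $v'S_1v=\|S_1v\|^2$ for $v\in\mathcal U$. Since $S_1-S_1^2\succeq0$, this means $(S_1-S_1^2)\mathcal U=0$. By (9), the latter condition is equivalent to (8).

Now assume (8). The subspaces $S_1\mathcal U$ and $(I-S_1)\mathcal U$ are then orthogonal. A projection agrees with $S_1$ on $\mathcal U$ exactly when it is the identity on the first subspace and zero on the second. It is arbitrary on their common orthogonal complement. Lemma 1 completes the proof. $\square$

**Remark 1.** For $p=1$ and $A_x=0$, the matrix $M_1-N_1=V-A'N_2A$ has determinant at most $-1$. Then (9) forces $S_1$ to be pure, whatever $A_\theta$ is. Thus equality of the autoregressive coefficients is not necessary for purity, contrary to [3, Theorem 2].

## IV. MULTI-STAGE STACKELBERG EQUILIBRIUM

Let $G$ be a simple graph on $s$ vertices, let $d\ge1$ and $m=sd$, and let $L$ be a symmetric $m\times m$ matrix with $-I\preceq L\preceq I/2$. Define $\mathcal P(G,L)$ as the set of matrices $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_s)$ such that
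$$\text{each }\Pi_i\text{ is a projection of }\mathbb R^d,\qquad \Pi_i\Pi_j=0\text{ for each edge }ij,\qquad \Pi\succeq L. \tag{10}$$
We construct a game whose pure first-stage strategies reproduce this set. Scalars added to matrices denote multiples of the identity. Constants in $O(\cdot)$ do not depend on $G$, $d$, or $L$.

Put $\tau_i=i/(6s)$, $\lambda_i=6\tau_i/(1+\tau_i^2)$, and $\rho_i=3(1-\tau_i^2)/(1+\tau_i^2)$. Then $0<\lambda_i<1$, $\lambda_i^2+\rho_i^2=9$, and $|\lambda_i-\lambda_j|\ge1/(2s)$ for $i\ne j$. With $A_G$ the adjacency matrix of $G$, set
$$\Lambda=\operatorname{diag}(\lambda_iI_d),\quad R=\operatorname{diag}(\rho_iI_d),\quad \Omega=(3-\Lambda)(13+\Lambda),\quad \Gamma=\Omega+s^{-1}A_G\otimes I_d.$$
We have $28I\preceq\Omega\preceq39I$ and $27I\preceq\Gamma\preceq40I$.

The process is made of independent *cohorts*. One cohort is born at each integer time and lives for three periods. At age 1 it consists of four $m$-vectors $(a,b,a^o,b^o)$, and at ages 2 and 3 it consists of two $m$-vectors $(a,b)$. Its covariances at the three ages are
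$$\Theta_1=\operatorname{diag}\left((\Gamma-\Lambda^2)^{-1},\,I,\,\tfrac{63}{20}I,\,63I\right),$$
$$\Theta_2=\operatorname{diag}\left(I-\tfrac1{26}L,\ 67I-\tfrac52L\right),\qquad \Theta_3=\operatorname{diag}(2I,132I).$$
The first transition is $H(a,b,a^o,b^o)=(a,b+b^o)$, and the second is the identity. They add independent Gaussian noises with covariances
$$\Theta_2-H\Theta_1H'=\operatorname{diag}\left(I-\tfrac1{26}L-(\Gamma-\Lambda^2)^{-1},\ 3I-\tfrac52L\right)\succ0,$$
$$\Theta_3-\Theta_2=\operatorname{diag}(q,65q)\succ0,\qquad q=I+\tfrac1{26}L.$$
The state and the bias stack the following contributions of the three living cohorts:
$$\begin{aligned}
\text{age 1:}\quad&x=\begin{bmatrix}Ra+4\Lambda R^{-1}a^o\\9R^{-1}a^o\end{bmatrix},&&\theta=\begin{bmatrix}R^{-1}(3-\Lambda)(b+b^o)\\R^{-1}\left(\frac43(3-\Lambda)(b+b^o)+25b^o\right)\end{bmatrix},\\
\text{age 2:}\quad&x=4a,&&\theta=\tfrac12b,\\
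\text{age 3:}\quad&x=12a,&&\theta=-\tfrac32b.
\end{aligned}$$
These maps are invertible. The $a$-variables generate the state, the $b$-variables generate the bias, and the two families are independent. We thus obtain a game of the form (1), with $p=4m$. For rational $L$, it is rational and computable in polynomial time. We work in cohort coordinates from now on.

Let $(\nu_2,\nu_3,\nu_4)=(3,5,-13)$, and define
$$g_j=\begin{bmatrix}\nu_jI\\I\end{bmatrix},\quad f_j=\begin{bmatrix}I\\-\nu_jI\end{bmatrix},\quad K_j=g_jg_j'\quad(j=2,3,4),\qquad f_1=\begin{bmatrix}I\\-\Lambda\end{bmatrix},\quad h=\begin{bmatrix}I\\4I\end{bmatrix}.$$
Expanding $\|x\|^2+2x'\theta$ shows that the blocks of $V$ at the three ages are
$$W_1=M-N+H'K_2H,\qquad W_2=K_3-K_2,\qquad W_3=K_4-K_3. \tag{11}$$
Here $M$ and $N$ are, respectively, the matrices of the quadratic forms
$$\|5R^{-1}(5a^o+b^o)\|^2,\qquad \|\Lambda a+b+b^o-4a^o\|^2+\|5R^{-1}(b^o-4a^o)\|^2.$$

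The SDP separates over cohorts. Indeed, the cost depends only on the diagonal blocks of the $S_k$. The blocks belonging to one cohort satisfy that cohort's version of (4), with lower bound zero at its first stage in the game. Conversely, feasible cohort sequences assemble into a feasible block-diagonal sequence. Hence *the excess is the sum of the nonnegative excesses of the cohorts*.

Only the three cohorts alive at time 1 contribute to $S_1$. The next lemma shows that the two older ones leave the sender no choice.

**Lemma 2.** *Each of the cohorts aged 2 and 3 at time 1 has a unique optimal first-stage block, and this block is pure. If the cohort has excess $\eta$, its first-stage block $T$ satisfies $\iota(T)=O(\eta)$.*

*Proof.* For age 3, apply (7). For age 2, let $\nu>5$ solve $\nu(\nu+8)=66$, and put $\beta=9/(\nu+4)$. Then $W_3=\hat M-\hat N$, where $\hat M$ and $\hat N$ represent $\beta\|b-(\nu+8)a\|^2$ and $\beta\|\nu a+b\|^2$. The two vectors inside these norms are uncorrelated under $\Theta_3$. Moreover,
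$$\hat N-W_2=\begin{bmatrix}\beta\nu^2-16&\beta\nu-2\\\beta\nu-2&\beta\end{bmatrix}\otimes I\succ0,$$
because $\beta>0$ and the $2\times2$ determinant is $32(\nu-5)/(\nu+4)>0$.

Use the multipliers $(0,\hat N-W_2)$ at age 2 and $(\hat M,\hat N)$ at age 3. Staying silent and then disclosing $b-(\nu+8)a$ makes (5) vanish. Hence $\eta\ge\operatorname{tr}(\hat N-W_2)T$. This gives $\iota(T)\le\operatorname{tr}\bar T=O(\eta)$, and $T=0$ at the optimum. $\square$

The remaining cohort carries the constraints (10).

**Lemma 3.** *Let $n\ge3$. The optimal first-stage blocks of the cohort born at time 1 are exactly the matrices*
$$T_1=\operatorname{diag}\left(f_1Xf_1',\ \tfrac74hh'\right) \tag{12}$$
*with*
$$0\preceq X\preceq\Gamma^{-1},\qquad X\Lambda=\Lambda X,\qquad \Omega X\succeq L. \tag{13}$$
*Such a block is pure if and only if $X\Gamma X=X$.*

*Proof.* Let $T_1,T_2,T_3$ be feasible blocks for this cohort. By (11), the right side of (5) becomes
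$$\operatorname{tr}M(\Theta_1-T_1)+\operatorname{tr}NT_1+\operatorname{tr}K_2(T_2-HT_1H')+\operatorname{tr}K_3(T_3-T_2)+\operatorname{tr}K_4(\Theta_3-T_3). \tag{14}$$
We show that (14) can vanish exactly under (12) and (13). This suffices, because $X=\Omega^{-1}/2$ satisfies (13).

The second term vanishes exactly when the range of $T_1$ lies in $\ker N$, that is, when
$$T_1=\begin{bmatrix}f_1Xf_1'&f_1Zh'\\hZ'f_1'&hUh'\end{bmatrix}.$$
The first term vanishes exactly when $(\Theta_1-T_1)[0;0;5I;I]=0$. This now reads $9f_1Z=0$ and $9hU=\frac{63}4h$, which is (12). Next,
$$f_1'\operatorname{diag}(\Gamma-\Lambda^2,I)f_1=\Gamma,\qquad h'\operatorname{diag}\left(\tfrac{20}{63}I,\tfrac1{63}I\right)h=\tfrac47I.$$
Therefore $0\preceq T_1\preceq\Theta_1$ is equivalent to $0\preceq X\preceq\Gamma^{-1}$, and purity is equivalent to $X\Gamma X=X$.

Given such a $T_1$, the prediction error covariance at age 2 is
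$$P=\Theta_2-HT_1H'=\operatorname{diag}\left(I-\tfrac1{26}L,\ 39I-\tfrac52L\right)-f_1Xf_1'.$$
We claim that the last three terms of (14) can vanish if and only if
$$P=\sum_{j=2}^4f_jY_jf_j'\qquad\text{for some }Y_2,Y_3,Y_4\succeq0. \tag{15}$$
The proof uses the identity
$$\Theta_3-\Theta_2=f_3\left(\tfrac{13}{18}q\right)f_3'+f_4\left(\tfrac5{18}q\right)f_4'. \tag{16}$$
Given (15), take $T_2=HT_1H'+f_2Y_2f_2'$ and $T_3=T_2+f_3(Y_3+\frac{13}{18}q)f_3'$. These blocks are feasible, and the three terms vanish since $g_j'f_j=0$.

Conversely, if the three terms vanish, then $T_2-HT_1H'$, $T_3-T_2$, and $\Theta_3-T_3$ are supported on the ranges of $f_2$, $f_3$, and $f_4$, respectively. By (16), $\Theta_2-T_2=f_3Y_3f_3'+f_4Y_4f_4'$ with symmetric $Y_3,Y_4$. These are positive semidefinite because $\Theta_2-T_2\succeq0$ and $[f_3\ f_4]$ is invertible. This proves the claim.

The three blocks of the sum in (15) are $\sum Y_j$, $-\sum\nu_jY_j$, and $\sum\nu_j^2Y_j$. As the $\nu_j$ are distinct, a symmetric solution exists exactly when the off-diagonal block $X\Lambda$ of $P$ is symmetric, and it is then unique. Computing $g_3'Pg_4$, $g_2'Pg_4$, and $g_2'Pg_3$ gives
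$$\begin{aligned}
32Y_2&=26I-(5-\Lambda)X(13+\Lambda),\\
36Y_3&=(3-\Lambda)X(13+\Lambda)-L,\\
288Y_4&=54I-\tfrac{40}{13}L-(3-\Lambda)X(5-\Lambda).
\end{aligned} \tag{17}$$
Since $X$ commutes with $\Lambda$ and $0\preceq X\preceq I/27$, both $Y_2$ and $Y_4$ are positive definite. The only remaining condition is $36Y_3=\Omega X-L\succeq0$. $\square$

**Proposition 1.** *In the game constructed above, $\mathcal S_n$ is affinely isomorphic to $\mathcal P(G,L)$ for every $n\ge3$.*

*Proof.* Let $S_1$ begin an optimal sequence, and partition $\bar S=\bar S_1$ by cohorts. By Lemma 2, $\bar S_{jj}$ is a fixed projection for $j=2,3$. The corresponding diagonal block of $\bar S-\bar S^2\succeq0$ is $-\sum_{i\ne j}\bar S_{ij}'\bar S_{ij}$. All off-diagonal blocks therefore vanish.

By Lemmas 1 and 3, $\mathcal S_n$ is affinely parametrized by the solutions of (13) with $X\Gamma X=X$. For symmetric $X$, this equation already implies $0\preceq X\preceq\Gamma^{-1}$. Commutation with $\Lambda$ says that $\Pi=\Omega X$ has the form $\operatorname{diag}(\Pi_1,\dots,\Pi_s)$. The diagonal blocks of $X\Gamma X=X$ then say $\Pi_i^2=\Pi_i$, and its off-diagonal blocks say $\Pi_i\Pi_j=0$ on edges. Together with $\Pi\succeq L$, these are the conditions (10). $\square$

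We can now prove the main result.

**Theorem 2.** *Fix $n\ge3$.*

*(i) For every compact real algebraic set $\mathcal Z$, there is a game whose set $\mathcal S_n$ is homeomorphic to $\mathcal Z$.*

*(ii) With $p$ part of the input, deciding whether an $n$-stage game has a pure equilibrium is $\exists\mathbb R$-complete.*

*Proof.* Consider a bounded set given by one or more quadratic equations,
$$\mathcal Z=\{t\in\mathbb R^{d-1}:[1;t]'\Phi_l[1;t]=0\text{ for all }l\}.$$
Assume $d\ge3$, and scale the symmetric matrices $\Phi_l$ so that $\|\Phi_l\|\le1/2$. Choose $0<\delta\le1/2$ with $1+\|t\|^2\le1/(2\delta)$ on $\mathcal Z$.

For each $l$ and each sign, write $I\pm\Phi_l=\sum_{j\in\mathcal J}\phi_j\phi_j'$, using disjoint index sets $\mathcal J$. Let $G$ be the star with center $0$ and one leaf for each index $j$. Let $L$ be block diagonal, with blocks
$$L_0=\delta I-e_1e_1',\qquad L_{\mathcal J}=\frac{\phi\phi'}{\|\phi\|^2-1/2}-I,$$
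where $e_1$ is the first coordinate vector and $\phi$ stacks the $\phi_j$, $j\in\mathcal J$. Since $\|\phi\|^2\ge d/2\ge3/2$, we have $-I\preceq L\preceq I/2$. A projection satisfies $(I+\Pi)^{-1}=I-\Pi/2$, so a Schur complement gives
$$\Pi_{\mathcal J}\succeq L_{\mathcal J}\iff\sum_{j\in\mathcal J}\phi_j'\Pi_j\phi_j\ge1. \tag{18}$$

For $t\in\mathcal Z$, let $v$ be the unit vector along $[1;t]$. Set $\Pi_0=I-vv'$, and set $\Pi_j=vv'$ at every leaf. The sums in (18) equal one. Also $\Pi_0\succeq L_0$, because $\|vv'-e_1e_1'\|=\sqrt{1-v_1^2}\le1-\delta$. This defines a continuous injection $\mathcal Z\to\mathcal P(G,L)$.

Conversely, let $\Pi\in\mathcal P(G,L)$. The form $\Pi_0$ is positive definite on $e_1^\perp$, so its kernel has dimension at most one. Each leaf projects into this kernel, which is nonzero by (18). The kernel is therefore spanned by a unit vector $v$ with $v_1>0$, and each leaf equals $0$ or $vv'$. Now
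$$1\le\sum_{j\in\mathcal J}\phi_j'\Pi_j\phi_j\le\sum_{j\in\mathcal J}(\phi_j'v)^2=1\pm v'\Phi_lv$$
holds for both signs, so equality holds throughout. Thus $v$ is proportional to $[1;t]$ for some $t\in\mathcal Z$, and $\Pi_j=vv'$ whenever $\phi_j'v\ne0$.

For (i), introduce coordinates for monomials to make the defining equations quadratic. Add constant coordinates if needed to obtain $d\ge3$, and translate the set into the open positive orthant. Take the $\phi_j$ to be the columns of $(I\pm\Phi_l)^{1/2}$. After scaling the $\Phi_l$ down sufficiently, compactness gives $\phi_j'[1;t]>0$ throughout $\mathcal Z$. The injection is then onto, and hence a homeomorphism. Apply Proposition 1.

For (ii), we use the following result [10, Theorem 7]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_k$, and $t_it_j=1$ has a solution with all variables in $[1/2,2]$. Express each range constraint as $(t_i-\frac12)(2-t_i)=\sigma_i^2$, with a new variable $\sigma_i$. This gives a set $\mathcal Z$ as above, with $\delta=1/(8d)$.

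The $\phi_j$ can be chosen rational in polynomial time. Take an $LDL'$ factorization of $I\pm\Phi_l$. Each pivot is a positive integer divided by a perfect square, and binary expansion writes that integer as a sum of logarithmically many squares. Proposition 1 now gives a polynomial-time reduction.

Finally, by Lemma 1, a pure equilibrium exists exactly when there are multipliers and a feasible sequence with (5) equal to zero and $S_1\Sigma^{-1}S_1=S_1$. Writing the positive semidefinite matrices as Gram matrices yields a polynomial system of polynomial size. Hence the problem lies in $\exists\mathbb R$. $\square$

**Remark 2.** Three stages are necessary in (i): by Section III, a circle cannot occur for $n\le2$. For $n=2$, an optimal sequence and optimal multipliers certify either answer through (8). That problem is therefore not $\exists\mathbb R$-hard unless $\exists\mathbb R$ is closed under complement.

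Theorem 4 in the arXiv version of [4] would imply $\mathcal S_n\ne\emptyset$ whenever $A$ is invertible. Our $A$ is nilpotent, but emptiness persists when $A$ is replaced by $A+\epsilon I$ for small $\epsilon$. Indeed, the SDP value is continuous by strict feasibility, feasible sequences are bounded, and limits of pure matrices are pure. That theorem therefore fails in general. Its proof tests the extremality of $S_{n-1}$ with $S_n$ fixed, but then lets $S_n$ vary with $S_{n-1}$. The SDP bound of [4] is unaffected.

The last theorem shows that hardness persists under approximation and for memoryless policies.

**Theorem 3.** *For each $n\ge3$ there are constants $\kappa,C>0$ such that, for games with $\|\Sigma\|\le C$ and $p$ part of the input, it is NP-hard to distinguish between the following cases:*

*(a) a pure equilibrium exists, and some memoryless pure policy has $J\le J^*+\frac12\kappa p^{-6}$;*

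*(b) every pure policy has $J\ge J^*+\kappa p^{-6}$.*

*Proof.* Constants in this proof may depend on $n$. We reduce from deciding whether a graph $G$ has an independent set of size $\ell\ge1$. By adding vertices adjacent to all others, we may assume $\ell\le s/2$. Take
$$d=1,\qquad \gamma=s-\ell/2,\qquad L=\mathbf 1\mathbf 1'/\gamma-I.$$
Then $-I\preceq L\preceq I/2$. As in (18), $\mathcal P(G,L)$ consists of the indicator matrices of the independent sets of size at least $\ell$.

Append to the game of Proposition 1 a further $4s$ independent copies of the following stationary process, whose cohorts live for $n$ periods. A cohort carries two independent standard Gaussian random walks $a_j,b_j\in\mathbb R$. At age $j<n$, it contributes $(x,\theta)=\epsilon(a_j,b_j)$. At age $n$, it contributes $x=[a_n;\tilde a]$ and $\theta=[\tilde b;b_n]$, where $\tilde a,\tilde b$ are fresh independent normals of variance $n$. Take $\epsilon=\epsilon_0s^{-4}$, with $\epsilon_0$ a small rational constant. The enlarged game has $p=4s(n+2)$ and bounded $\|\Sigma\|$.

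Every auxiliary cohort alive at time 1 reaches age $n$ within the horizon. At that age, its static multipliers are the positive and negative parts of $V$. The negative part, restricted to $(a_n,b_n)$, is a fixed diagonal matrix $N^o\succ0$. For ages $j<n$, take
$$M_j=0,\qquad N_j=N^o-(n-j)\epsilon^2\begin{bmatrix}1&1\\1&0\end{bmatrix}\succeq N^o/2.$$
Silence until age $n$, followed by the static optimum, makes (5) vanish. The conclusions of Lemma 2 thus hold for all these cohorts, uniformly for small $\epsilon_0$. An auxiliary cohort born after time 1 never reaches age $n$, so its excess is $O(\epsilon^2)$ under any policy.

*Suppose that the independent set exists.* Assembling optimal cohort sequences with pure first blocks gives a pure equilibrium, by Lemma 1. To obtain a memoryless pure policy, use (6) on the original process, dropping the noise at stage 1. For $k\ge2$, let $z_k$ consist of the variables $a_1$ of the $4s$ newborn auxiliary cohorts. Also send the static optimal signals for the auxiliary cohorts of age $n$. The message has dimension $12s\le p$. Only auxiliary cohorts born after time 1 can have positive excess, so
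$$J-J^*=O(s\epsilon^2)=O(\epsilon_0^2s^{-7}). \tag{19}$$

*Suppose that it does not exist.* Consider a pure policy with excess $\eta\le1$. Since $\bar S=\bar S_1$ is a projection, the value of $\iota$ on its $j$th diagonal block is $\sum_{i\ne j}\|\bar S_{ij}\|_F^2$. For the cohort of Lemma 3, $\iota(T_1)$ is therefore at most the sum of the values on all other blocks. That sum is $O(\eta)$.

Write $\approx$ for equality up to $O(\sqrt\eta)$ in operator norm. Each term of (14) is at most $\eta$, and all matrices involved are bounded, as is $\Theta_1^{-1}$. For bounded $B\succeq0$, the inequality $\operatorname{tr}g'Bg\le\eta$ implies $Bg\approx0$. The linear equations in the proof of Lemma 3 thus hold approximately.

In particular, (12) holds approximately, with $X$ the $(a,a)$ block of $T_1$. Also $P\approx\sum_jf_jY_jf_j'$ with symmetric $Y_j$, and $324Y_3\approx g_4'(\Theta_2-T_2)g_4\succeq0$. Together with $\iota(T_1)=O(\eta)$ and (17), this yields
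$$X\Gamma X\approx X,\qquad X\Lambda\approx\Lambda X,\qquad (3-\Lambda)X(13+\Lambda)-L\approx Y\ \text{ for some }Y\succeq0. \tag{20}$$
By the spacing of the $\lambda_i$, the off-diagonal entries of $X$ are $O(s\sqrt\eta)$. So $X$ is within $O(s^2\sqrt\eta)$ of its diagonal part. The diagonal entries of the first relation in (20) then give a diagonal $0$–$1$ matrix $\Pi$ with
$$\|X-\Omega^{-1}\Pi\|=O(s^2\sqrt\eta).$$
The third relation gives $\Pi-L\succeq-O(s^2\sqrt\eta)I$.

If the support of $\Pi$ contains an edge $ij$, the $(i,j)$ entry of the first relation gives $1/(s\Omega_{ii}\Omega_{jj})=O(s^2\sqrt\eta)$. Otherwise $\operatorname{tr}\Pi\le\ell-1$. In that case, put $\psi=(I+\Pi)^{-1}\mathbf 1$ and $\sigma=\mathbf 1'\psi\ge\gamma+\frac12$. Then
$$\psi'(\Pi-L)\psi=\sigma-\sigma^2/\gamma\le-\tfrac12,\qquad \|\psi\|^2\le s.$$
In both cases, $s^3\sqrt\eta$ is bounded below by a positive constant. This proves (b), with $\kappa$ independent of small $\epsilon_0$. Choosing $\epsilon_0$ small enough in (19) gives (a). $\square$

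The SDP (3)–(4) is bounded and has an explicit strictly feasible point, so $J^*$ can be approximated in polynomial time. It follows that approximating the least cost of a pure linear policy, or of a memoryless one, within $\kappa p^{-6}/10$ is NP-hard.

## V. CONCLUSIONS

In the stationary vector game with messages of dimension at least $p$, pure linear equilibria admit an exact test for up to two stages. From three stages on, their first-stage strategies can form any compact real algebraic set up to homeomorphism. Their existence is then $\exists\mathbb R$-complete, and the best pure linear cost is NP-hard to approximate to inverse-polynomial accuracy. Allowing the sender to add noise turns this hard design problem into a convex one.

Our lower bounds require $p$ to grow and concern linear policies only. For memoryless pure policies we have proved hardness of approximation. The complexity of deciding whether such a policy attains $J^*$ exactly is left open.
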